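# Global and Local Minimizers of the Belgian Chocolate Abscissa

Claude

*Autonomous unpublished manuscript*

***Abstract*—Burke, Henrion, Lewis and Overton approached the Belgian chocolate problem by minimizing the largest real part among the controller poles, controller zeros and closed loop poles. They proved that one third-order controller is locally optimal when the plant parameter δ is near 0.924. We study the same objective globally, for real controllers and every real δ in (0, 1). We determine its infimum over all orders, and its exact minimum at every sufficiently large order, apart from the even orders at two values of δ at most. The minimizers come from conformal maps onto polygons with one or two slits. Outside the exceptional cases, the minimum eventually improves only at every second order. At each large order $n$ of the improving parity there are also at least a constant times $2^n n^{-3/2}$ sharp local minimizers whose values stay a fixed distance above the global minimum.**

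***Index Terms*—Fixed-order controller design, global optimization, harmonic measure, polynomial abscissa, stability.**

## I. Introduction

A controller that stabilizes a plant may do so very slowly. The natural next question is how far left the poles can be moved. For controllers of fixed order this is a nonconvex problem, and exact global solutions are rare. We obtain one for Blondel's Belgian chocolate plant [3], which is given by

$$a(s)=s^2-2\delta s+1,\qquad b(s)=s^2-1,\qquad 0<\delta<1 .$$

Write $\alpha(p)$ for the largest real part of a root of $p$, with $\alpha(0)=+\infty$.

*Problem 1.1:* Given $\delta$ and $n$, find the infimum $\alpha_n$ of $\alpha(xy(ax+by))$ over real polynomials $x,y$, with $x$ monic of degree $n$ and $\deg y\le n$.

This formulation is due to Burke, Henrion, Lewis and Overton [5]. Their main result, Theorem 3.14, gives a strict local minimizer with $x$ cubic and $y$ scalar, for $\delta$ near $\frac12\sqrt{2+\sqrt2}$. Blondel *et al.* [4] later minimized the abscissa globally for a single polynomial under one affine constraint. Problem 1.1 couples three polynomials.

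Most subsequent work concerns the sign of $\alpha_n$. Bergweiler and Eremenko [2] bounded the stabilizable range of $\delta$ using the modular function, and Charles and Boston [7] found algebraic structure in limiting controllers. The exact threshold $\delta^*\approx0.9872$ was obtained in 2026 by Liu (see the account in [9]) and by Ji, Wang and Yu [9], from harmonic measure in a domain with one slit. Wang and Dong [10] then found the threshold at every order. They attach a controller to each binary tree, at a value of $\delta$ that depends on the tree, and show that it is a strict local maximizer of $\delta$. They also show that odd orders above seven do not raise the threshold.

These results locate the values of $\delta$ at which $\alpha_n$ crosses zero. They do not give $\alpha_n$ elsewhere, for two reasons. The plant zeros $\pm1$ are mirror images in the line $\operatorname{Re}s=\sigma$ only when $\sigma=0$, and the degree count in [10] uses this symmetry. Moreover, when $\sigma<-1$ both zeros lie to the right of the line, and a second slit is needed.

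For each $\delta\in(0,1)$ and each binary tree $T$ we define a number $\sigma_T$ by matching three harmonic measures. Let $\tau$ be its value for the full infinite tree, and $\tau_\nu$ its least value over trees with $\nu$ nodes. Put $\kappa=2$ if $\tau<-1$, and $\kappa=3$ otherwise. We prove the following.

1. The infimum over all orders is $\tau$, and it is not attained.
2. For all sufficiently large $n$,
$$\alpha_n=\tau_{\lfloor (n-\kappa)/2\rfloor},$$
except possibly when $n$ is even and $\tau\in\{-1,0\}$. The exception concerns at most two values of $\delta$.
3. For large $n$ with $n-\kappa$ even, there are exponentially many sharp local minimizers that are not global.

When $-1<\tau<0$, it is therefore the large *odd* orders that improve the decay rate, the reverse of what happens for the threshold.

Several tools are borrowed. The slit domain and the strip coordinate come from [9], and Lemma 3.2 is a variant of the boundary comparison there. Farey trees, the construction by reflection, and the passage to even and odd parts come from [10], as does the idea of weighing an extra degree against the gain from one leaf. The local analysis uses the tangent cone to the stable polynomials found in [6]. We prove the versions that we need.

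Section II constructs the controllers. Section III proves a lower bound, then local optimality, and finally global optimality. Section IV lists what remains open.

## II. Geometric Analysis

Fix $\delta=\cos\theta$ with $0<\theta<\pi/2$, and let $\lambda=e^{i\theta}$, a root of $a$. Constants may depend on $\delta$. Write $\mathbf D$ for the unit disk and $\mathbf H$ for the upper half-plane. Standard facts about harmonic measure can be found in [8].

We use the modular function in the form

$$J(q)=\prod_{j\ge1}\left(\frac{1+q^{2j-1}}{1-q^{2j-1}}\right)^8,\qquad q=e^{i\pi\zeta}\in\mathbf D .$$

The following properties are classical; see [1, Ch. 7] and [9, Sec. 3]. We have $J(0)=1$ and $J'(0)=16$, and $J:\mathbf D\setminus\{0\}\to\mathbf C\setminus\{0,1\}$ is a covering. The set where $J$ is real consists of $0$ and these *edges*:

- the radii $(-1,0)$ and $(0,1)$;
- the images of the semicircles in the $\zeta$-plane over the Farey intervals, which arise from $[0/1,1/1]$ by repeatedly inserting mediants;
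- the complex conjugates of those images.

The edges cut $\mathbf D$ into *triangles*. Each is mapped conformally onto a half-plane, and has one vertex over each of $0,1,\infty$. The vertex $-1$ lies over $0$, and the vertex $1$ lies over $\infty$.

Let $E_1$ be the edge over $[0,1]$, let $E_2$ be the real diameter, and let $E_3$ be the conjugate of $E_1$. Two *central* triangles lie between $E_1$ and $E_3$. Every other triangle in the upper half-disk has a *base*, the side separating it from $0$. These triangles form an infinite binary tree $T_\infty$, whose root has base $E_1$.

A *tree* is a nonempty subset $T\subset T_\infty$ closed under taking parents. Let $\Omega_T$ be the domain obtained by joining the triangles of $T$ and the central triangles along their common sides, with $0$ included. If $T$ is finite, $\Omega_T$ is bounded by $E_3$ and a chain of edges $L_T$ from $1$ to $-1$.

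The map $K(q)=\log\frac{1+q}{1-q}$ sends $\mathbf D$ onto the strip $|\operatorname{Im}K|<\pi/2$. In this coordinate every edge is a graph over the real axis. Indeed, with $\pi\zeta=\xi+i\eta$ we have $\tanh\operatorname{Re}K=\cos\xi/\cosh\eta$. Along a semicircle with center $c\in(0,\pi)$, the $\xi$-derivative of this quotient is a negative multiple of

$$\sin\xi+(c-\xi)\cos\xi\,\frac{\tanh\eta}{\eta}.$$

This is at least $\sin\xi-\xi\cos\xi>0$ for $0<\xi\le\pi/2$, and is positive for $\pi/2\le\xi<\pi$ by symmetry.

The words *above* and *below* will refer to this coordinate. The curves $E_j$, and $L_T$ for finite $T$, are graphs over the whole axis. Their heights tend to zero at both ends, because edges meet the unit circle at right angles. We regard $\pm1$ as lying on all of them.

For $\sigma<\delta$, let $\mathrm{hm}$ denote harmonic measure at $\lambda$ in the quadrant $\{\operatorname{Re}s>\sigma,\ \operatorname{Im}s>0\}$. Squaring $s-\sigma$ gives

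$$\mathrm{hm}(p,\infty)=1-\frac{\arg(\lambda-p)+\arg(\lambda+p-2\sigma)}{\pi},\qquad p\ge\sigma. \tag{2.1}$$

Define

$$w_1=\mathrm{hm}(\sigma,-1),\qquad w_3=\min\{\mathrm{hm}(\sigma,1),\mathrm{hm}(1,\infty)\},\qquad w_2=\mathrm{hm}(\sigma,\infty)-w_1-w_3,$$

with $w_1=0$ for $\sigma\ge-1$. Put $w_0=1-w_1-w_2-w_3=\frac2\pi\arg(\lambda-\sigma)$. Since $|\lambda-\sigma|^2-(1-\sigma)^2=2\sigma(1-\delta)$, we have $w_3=\mathrm{hm}(1,\infty)$ exactly when $\sigma\le0$.

The $\sigma$-derivative of (2.1) is $-2\sin\theta/(\pi|\lambda+p-2\sigma|^2)$, whether $p$ is fixed or equal to $\sigma$. It increases strictly with $p$. Hence $w_2$ and $w_3$ decrease in $\sigma$ with slopes locally bounded away from zero, and so does $w_1$ on $\sigma<-1$. At $\sigma=-\infty$ the limits satisfy $w_2=\frac12$ and $w_1=\frac{\theta}{2\pi}<w_3$.

For $\beta\in[0,1]^2$, remove from $\Omega_T$ two slits starting at $-1$. The first is the fraction $\beta_1$ of $E_1$, by length, and the second is the fraction $\beta_2$ of $[-1,0]$. Let $m_1,m_2,m_3$ be the harmonic measures at $0$ of the first slit, the second slit and $E_3$, and put $m_0=1-m_1-m_2-m_3$. For $\beta_2=1$ set $m_2=1$ and the others zero. These functions are continuous in $\beta$, by Beurling's estimate. We consider the equations

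$$m_j(T,\beta)=w_j(\sigma),\qquad j=1,2,3. \tag{2.2}$$

*Lemma 2.3 (Definition of $\sigma_T$):* For every tree $T$ there is exactly one $\sigma=\sigma_T\in(-\infty,\delta)$ for which (2.2) has a solution $\beta$. Any solution has $\beta_1<1$ and $0<\beta_2<1$, with $\beta_1>0$ exactly when $\sigma_T<-1$. Furthermore:

(i) if $m_j(T,\beta')\ge w_j(\sigma)$ for some $\beta'$ and $j=1,2,3$, then $\sigma_T\le\sigma$;

(ii) $\sigma_T$ decreases strictly when $T$ is enlarged;

(iii) along a sequence of trees, $\sigma_T$ tends to $\tau=\sigma_{T_\infty}$ if and only if the sequence *exhausts* $T_\infty$, meaning that each triangle is omitted only finitely often.

*Proof:* Define $\sigma(\beta)\in[-\infty,\delta)$ by $w_0(\sigma)=m_0(\beta)$. The function $m_1w_3-m_3w_1$ is nonpositive when $\beta_1=0$. It is nonnegative when $\beta_1=1$, since then $m_1=m_3$ and $\sigma=-\infty$. The function $m_2-w_2$ is negative when $\beta_2=0$ and positive when $\beta_2=1$. By the Poincaré–Miranda theorem the two functions have a common zero, which solves (2.2).

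At a solution, $0<\beta_2<1$. Also $\beta_1<1$, because $w_1\ne w_3$ at $-\infty$. Thus $m_0>0$ and $\sigma$ is finite. Clearly $\beta_1>0$ exactly when $w_1>0$.

Fix a solution $(\beta,\sigma_T)$ and suppose that (i) fails. On passing from $\beta$ to $\beta'$, the measures $m_2,m_3$ then increase strictly, $m_1$ does not decrease, and $m_0$ decreases strictly. Domain monotonicity excludes every case:

- if neither slit is shortened, $m_3$ cannot increase;
- if neither is lengthened, $m_0$ cannot decrease;
- if one is shortened and the other lengthened, the shortened slit strictly loses measure.

This proves (i), and with it the uniqueness of $\sigma_T$.

Enlarging $T$ and then slightly increasing $\beta_1$ raises all of $m_1,m_2,m_3$ strictly, so (i) gives (ii). Along an exhausting sequence $m_j(T,\beta)\to m_j(T_\infty,\beta)$, so (i) and (ii) give $\sigma_T\to\tau$. Conversely, the trees omitting a given triangle all lie in one proper subtree of $T_\infty$, and (ii) applies. □

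It follows that $\tau_\nu=\min_{|T|=\nu}\sigma_T$ decreases strictly to $\tau$. We need to bound its steps.

*Lemma 2.4 (Short Edges):* For finite $T$, the harmonic measure at $0$ of an arc of $L_T$, with or without slits, is at most the variation of $\operatorname{Re}\zeta$ along it. Moreover,
$$\tau_{\nu-1}-\tau_\nu=O(\nu^{-2}\log^2\nu).$$

*Proof:* Slits only reduce harmonic measure on $L_T$. Let $\gamma$ be the Green function of $\Omega_T$ with pole at $0$, viewed as a periodic function of $\zeta$. For a boundary edge $e$ over an interval $[p,p']$ with center $c$ and length $\ell$, put

$$h(\zeta)=\operatorname{Im}\left(\zeta+\frac{\ell^2}{4(\zeta-c)}\right).$$

The function $\gamma-\pi h$ is bounded above and is nonpositive on the boundary, so $\gamma\le\pi h$. Both sides vanish on $e$, where the flux of $h$ is $2|d\operatorname{Re}\zeta|$. Harmonic measure is the flux of $\gamma/2\pi$, which proves the first claim.

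Applied to the lifts of $E_3$ over $[-1,0]$ and $[1,2]$, the same inequality gives $\gamma\le4\pi\min\{|\zeta|,|1-\zeta|\}\operatorname{Im}\zeta$. For $e\subset L_T$ put $r=\min\{p',1-p\}$. On the semicircle $|\zeta-c|=\ell$ we have $h=\frac34\operatorname{Im}\zeta$, and hence $\gamma\le11\pi rh$. By the maximum principle this also holds between that semicircle and $e$. So $e$ has harmonic measure at most $11r\ell$.

In the half-disk over $[0,1]$, the semicircle has harmonic measure $\frac2\pi(\arg\zeta+\arg(1-\bar\zeta))$. On $e$ this is at most $2\ell/r$. Consequently, attaching a triangle along $e$ raises each of $m_1,m_2,m_3$ by at most $22\ell^2$.

A Farey interval is determined by the denominators $j,j'$ of its ends, and has length $1/(jj')$. At most $R(1+\log R)$ of them have length at least $1/R$. An optimal tree with $\nu$ triangles therefore has a leaf whose base has $\ell=O(\nu^{-1}\log\nu)$. Remove that leaf, and apply Lemma 2.3(i) with the slope bounds for the $w_j$ near $\tau$. If $\tau\ge-1$, then $w_1$ vanishes throughout and imposes no condition. □

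We use two coordinates on the half-plane $\operatorname{Re}s>\sigma$, namely $t=s-\sigma$ and $t=1/(s-\sigma)$. In each, one of $\lambda,\bar\lambda$ lies in the first quadrant. Let $u$ be the increasing real affine function of $t^2$ that sends this point to $i$. It maps the first quadrant onto $\mathbf H$. Put

$$u_j(\sigma)=\cot\pi(w_j+\dots+w_3),\qquad j=1,2,3. \tag{2.5}$$

Then $(u_j,\infty)$ has harmonic measure $w_j+\dots+w_3$ at $i$, and the positive imaginary $t$-axis corresponds to $(-\infty,u_1)$.

Now let $T$ be finite, fix a solution of (2.2), and write $\sigma=\sigma_T$. Let $\Phi_T$ map $\mathbf H$ conformally onto the slit domain, with $\Phi_T(i)=0$ and $\Phi_T(\infty)=1$. By (2.2), the intervals cut out by $u_1,u_2,u_3$ go in order to $L_T$, the first slit, the second slit and $E_3$. Use $t=s-\sigma$ if $\sigma\le0$, and $t=1/(s-\sigma)$ otherwise. Then $u_3$ corresponds to $s=1$. If $\sigma<-1$, then $u_2$ corresponds to $s=-1$.

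*Lemma 2.6 (Rational Function of a Tree):* As a function of $s$, $F_T=J\circ\Phi_T$ extends to a real rational function of degree $2|T|+4$ that is real on the line $\operatorname{Re}s=\sigma_T$. To the right of this line:

- it has no poles;
- its zeros and 1-points are simple, and are exactly the roots of $b$ and $a$ there;
- it has $k-2$ critical points, all simple, where $k\in\{3,4\}$ is the number of those roots.

Call a point of the line, or $\infty$, a *node* if $F_T\in\{0,1,\infty\}$ there. Every critical point on the line is a node. Both $\sigma_T$ and $\infty$ are nodes, and $F_T(\infty)\ne1$.

*Proof:* The function $J\circ\Phi_T$ is continuous into the sphere on the closure of $\mathbf H$, and is real on the boundary. By reflection it is rational in $u$. Its degree in $u$ is the number of triangles, $|T|+2$. It is locally injective except at the slit tips, where it has simple critical points, and at the vertices, where its multiplicity is the number of incident triangle corners. Exactly one corner occurs at $u_3$, and likewise at $u_2$ when $\beta_1>0$. Passing from $u$ to $s$ doubles the degree and adds branching only at $\sigma_T$ and $\infty$. These points correspond to the ends $\pm1$ of $L_T$. □

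Write $F_T=B/Z$ in lowest terms, with $A=Z-B$ monic. The *tree controller* is

$$(x,y)=\left(\frac Aa,\frac Bb\right)\ \text{ if }\sigma_T<-1,\qquad (x,y)=(s+1)\left(\frac Aa,\frac Bb\right)\ \text{ otherwise}.$$

Its order is $2|T|+2$ in the first case and $2|T|+3$ in the second. In both, $by/(ax+by)=F_T$ and $\alpha(xy(ax+by))=\sigma_T$. The controller determines $\sigma_T$ and $\Phi_T$, so distinct trees give distinct controllers.

## III. Theoretical Analysis

Write $z=ax+by$. Multiplying $x$ and $y$ by a common factor with a root far to the left shows that $\alpha_n$ is nonincreasing.

For $n\ge2$, the infimum $\alpha_n$ is unchanged if we require *full degrees*, $\deg y=n$ and $\deg z=n+2$. If $\deg y<n$, multiply $y$ by a power of $1+\epsilon s$. If $\deg z<n+2$, multiply $z$ by such a power, and add to $x$ the polynomial of degree at most one that keeps $z-ax$ divisible by $b$. In both cases the objective converges as $\epsilon\downarrow0$. In particular, tree controllers with $\sigma_T\le0$, which have $\deg z<n+2$, are limits of well-posed loops.

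### A. The Best Decay Rate

Suppose that a rational function $f$ of $t$, viewed on $\mathbf H$, omits $0,1,\infty$ except for a simple 1-point at $i$. A loop around $i$ lifts through $J$ to a loop around $0$. Hence $f=J\circ\varphi$ for a unique holomorphic $\varphi:\mathbf H\to\mathbf D$ with $\varphi(i)=0$, which we call the *lift* of $f$. It extends continuously to the boundary, including $\infty$. At a boundary point where $f\in\{0,1,\infty\}$, it tends to a vertex.

Call the lift *$\sigma$-admissible* if, for $j=1,2,3$, the point $\varphi(u)$ is on or below $E_j$ whenever $u\ge u_j(\sigma)$.

*Lemma 3.1 (Lift of a Controller):* Let $(x,y)$ be real, of order $n$ and with full degrees. Suppose $\alpha(xyz)<\sigma<\delta$ and $\sigma\ne-1$. In one of the two coordinates, the lift of $f=by/z$ is $\sigma$-admissible and lies below $L_T$ for a tree with $|T|\le(n+3)/2$.

*Proof:* Start with $t=s-\sigma$. The zeros of $f$ cut $(\sigma,\infty)$ into two or three intervals, each of which lifts into one edge. An edge has at most one end over $0$, so all these zeros lift to the same vertex.

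If that vertex is not $-1$, then the whole ray lifts below $E_3$, or the whole ray lifts above $E_1$. Otherwise, number the edges at $-1$ by the integer $j$ for which $\arg J=j\pi$. They rise with $j$, and $j=1,0,-1$ give $E_1$, $(-1,0)$, $E_3$. The index increases by one as $s$ passes a zero from right to left. In every case, therefore, one of the following holds.

- The interval $(1,\infty)$ lifts on or below $E_3$, the next interval on or below $E_2$, and the third, if present, on or below $E_1$.
- The interval $(\sigma,1)$ lifts on or above $E_1$, and $(1,\infty)$ on or above $E_2$.

In the first case the lift is admissible, since $w_3\le\mathrm{hm}(1,\infty)$. In the second, use $t=1/(s-\sigma)$. This replaces $\varphi(s)$ by $\overline{\varphi(\bar s)}$ and puts $s=\sigma$ at $u=\infty$. The new lift is admissible, since $w_3\le\mathrm{hm}(\sigma,1)$.

Let $T$ consist of the root and the triangles of $T_\infty$ that meet $\varphi(\mathbf H)$. Let $e$ be the base of a member other than the root. The boundary curve of $\varphi$ must enter the region above $e$. Otherwise $\varphi$ would cover that whole region, and $f$ would have infinite degree.

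The curve $\varphi(t=i\omega)$, $0\le\omega\le\infty$, stays in $\mathbf D$, and starts and ends on or below $E_1$. It therefore meets $e$ at least twice. Now $f$ is not real on the whole axis, since by reflection it would then have no poles at all. So the numerator of $\operatorname{Im}f(i\omega)$ is a nonzero odd polynomial of degree at most $2n+3$, with at most $n+1$ positive roots. Thus $2(|T|-1)\le n+1$. □

*Lemma 3.2 (Comparison):* Let $\varphi$ be a $\sigma$-admissible lift lying below $L_T$, with $T$ finite. Then $\sigma\ge\sigma_T$. Moreover, put $c=\max_j(u_j(\sigma)-u_j(\sigma_T))_+$ and $\Phi(u)=\Phi_T(u-c)$. Then

$$\int_{\mathbf R}|\varphi-\Phi|^{1/4}\frac{du}{\pi(1+u^2)}\le\sqrt2\,|K(\Phi(i))|^{1/4}. \tag{3.3}$$

*Proof:* Put $X=K\circ\varphi-K\circ\Phi$. By the choice of $c$, at each boundary point $\Phi$ lies on one of the graphs $L_T,E_1,E_2,E_3$, and $\varphi$ lies on or below that same graph.

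Fix $\eta>0$. We claim that the set where $X\in i[\eta,\pi]$ cannot accumulate at a boundary point $u$. If $\Phi(u)\ne\pm1$, accumulation would put $\varphi(u)$ directly above $\Phi(u)$. If $\Phi(u)=\pm1$, the common real part of $K\circ\varphi$ and $K\circ\Phi$ would tend to $\pm\infty$. The heights of $L_T$ and $E_3$ tend to zero there, which would force $\limsup\operatorname{Im}X\le0$.

The set is therefore compact. Were it nonempty, $X$ would be nonconstant, and a point of the set maximizing $\operatorname{Im}X$ would contradict the open mapping theorem. Since $\eta$ was arbitrary, either $X$ is constant or $iX$ omits $(-\infty,0]$.

If $\sigma<\sigma_T$, then $c=0$ and $X(i)=0$, so $\varphi=\Phi_T$. But on $(u_1(\sigma),u_1(\sigma_T))$ the first map is on or below $E_1$ and the second is above it. Thus $\sigma\ge\sigma_T$.

Finally, $|\varphi-\Phi|\le|X|$, because $K^{-1}$ is 1-Lipschitz. This proves (3.3) for constant $X$. Otherwise $|X|^{1/4}\le\sqrt2\operatorname{Re}(iX)^{1/4}$, and we apply Fatou's lemma to this positive harmonic function. □

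*Theorem 3.4 (Minimizing the Abscissa, Unrestricted Order):* For $0<\delta<1$ and $n\ge5$,

$$\tau_{\lfloor(n+3)/2\rfloor}\le\alpha_n\le\tau_{\lfloor(n-3)/2\rfloor}.$$

In particular, $\inf_n\alpha_n=\tau$, and no real controller attains this value.

*Proof:* Tree controllers give the upper bound. Lemmas 3.1 and 3.2 give the lower bound. □

### B. Local Optimality

Call $(x,y)$ a *sharp local minimizer* if the objective grows at least linearly with the distance from $(x,y)$. Here, as in [5], we allow nearby pairs to have complex coefficients. The first polynomial remains monic of degree $n$, and the second has degree at most $n$.

*Theorem 3.5 (Sharpness of Tree Controllers):* For each $\delta\in(0,1)$ there is a finite tree $T_0$ with the following property. For every finite $T\supset T_0$, the tree controller has order $2|T|+\kappa$ and is a sharp local minimizer.

*Proof:* By Lemma 2.3, we can choose $T_0$ so that, for all finite $T\supset T_0$, the number $\sigma=\sigma_T$ differs from $0$ and $-1$, and $\sigma<-1$ exactly when $\tau<-1$. Then the order is as stated, and $x,y$ are coprime.

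We enlarge $T_0$ to obtain one more property. If $P\ne0$ is a real polynomial of degree at most six, and $P(\omega)\ge0$ at every finite node $\sigma+i\omega$, then

$$\int_{\mathbf R}\frac{P(\omega)\,d\omega}{|(ab)(\sigma+i\omega)|^2}>0. \tag{3.6}$$

Suppose this were impossible. Take counterexamples of norm one along an exhausting sequence of trees. By Lemma 2.4 the nodes become dense, so a subsequence converges to a nonzero, nonnegative polynomial. By symmetry we may replace each $P$ by its even part. Since $\omega=0$ is a node, the negative part of $P$ is $O(\omega^2(1+\omega^2)^2)$. The denominator is at least a constant times $\omega^2(1+\omega^2)^3$. By dominated convergence the negative contribution tends to zero. By Fatou's lemma the positive contribution stays away from zero. This is a contradiction.

Now suppose that sharpness fails. There are pairs at distances $\epsilon\to0$ from $(x,y)$ whose objective is at most $\sigma+o(\epsilon)$. Along a subsequence the difference quotients converge to some $(\dot x,\dot y)\ne0$, with $\deg\dot x<n$. Translating $s$ by $o(\epsilon)$ leaves this limit unchanged. It places all roots of the perturbed $ax$, $by$ and $z$ that are near nodes in the half-plane $\operatorname{Re}s\le\sigma$.

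Write $s=\sigma+i\omega$ and $v=1/(\omega_0-\omega)$, where $\omega_0$ is real and $\sigma+i\omega_0$ is not a node. Multiply $ax$, $by$ and $z$ by $v^{n+2}$. All nodes are now finite and real, and $\operatorname{Re}s\le\sigma$ becomes $\operatorname{Im}v\ge0$.

Let $p$ be the one of these three polynomials that vanishes at a node $r$, say to order $l$. Let $r+\rho_1,\dots,r+\rho_l$ be the perturbed roots. Their power sums depend analytically on the coefficients, so $\sum\rho_j$ and $\sum\rho_j^2$ are $O(\epsilon)$. Since $\operatorname{Im}\rho_j\ge0$, we get $\operatorname{Im}\rho_j=O(\epsilon)$, and then $\rho_j=O(\sqrt\epsilon)$. Expanding $\sum\log(1-\rho_j/(v-r))$ gives

$$\frac{\dot p}{p}=-\frac{c_2}{(v-r)^2}-\frac{c_1}{v-r}+O(1),\qquad c_2\ge0,\quad\operatorname{Im}c_1\ge0 .$$

Let $\dot F$ be the corresponding variation of $F=by/z$, and put $V=-\dot F/(dF/dv)$. Since $F$ is real on the real $v$-axis, $V$ has at most a simple pole at $r$, with residue $c_2/l\ge0$. On the real axis $\operatorname{Im}V$ is a rational function that is regular at $r$, with value $\operatorname{Im}c_1/l\ge0$. Also $V=O(v^2)$ at infinity.

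In the lower half-plane, $V$ vanishes at the $k$ plant roots, and has at most simple poles at the $k-2$ critical points. Let $M$ and $\Gamma$ be the monic polynomials with these respective roots. Let $Q$ be the rational function equal to $|\Gamma|^2/|M|^2$ on $\mathbf R$. Then $QV$ is holomorphic in the lower half-plane and is $O(v^{-2})$. Cauchy's theorem, with indentations below the nodes, gives

$$\int_{\mathbf R}Q\operatorname{Im}V\,dv+\pi\sum_rQ(r)\operatorname{Res}_rV=0. \tag{3.7}$$

The denominator of $V$ has only these further factors: the reflected critical points and, if $\sigma>-1$, the common factor at $s=-1$. The zeros of $Q$ cancel the critical points. Hence $Q\operatorname{Im}V\,dv$ has the form of the integrand in (3.6), with $\deg P\le6$ and $P\ge0$ at the nodes. By (3.6) and (3.7), $P=0$ and all the residues vanish.

Thus $V$ is real on $\mathbf R$ and has no real poles. By reflection, $QV$ is entire. It vanishes at infinity, so $V=0$. Then $\dot yx=y\dot x$, and coprimality forces $\dot x=\dot y=0$, a contradiction. □

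### C. Global Optimality

The two bounds in Theorem 3.4 differ by three triangles. To close the gap, we replace a competing controller by a function that is real on the boundary line. We then show that this function must spend part of its degree on repeated triangles.

Take $f,\sigma,t,T$ from Lemma 3.1, and put $d=n+2$. Let $A,B,Z$ be $ax,by,z$ written as polynomials of degree $d$ in $t$; in the second coordinate, multiply by $t^d$. Let $M$ now be the monic polynomial whose roots are the $k$ roots of $AB$ in $\operatorname{Re}t>0$. Write $p^*(t)=p(-t)$.

*Lemma 3.8 (Symmetrization):* Let $G$ be a real polynomial with no roots in $\operatorname{Re}t\ge0$, and let $\varepsilon=\pm1$. For $P\in\{A,B,Z\}$ put

$$\hat P=GM^*P+\varepsilon(GM^*P)^* .$$

Then $g=\hat B/\hat Z$ is a real rational function of $u$, of degree at most $(d+k+\deg G)/2$. Its lift is $\sigma$-admissible and lies below $L_T$.

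*Proof:* The function $g$ is even in $t$, which gives the first claim.

For $0\le r\le1$ put $P_r=GM^*P+\varepsilon r(GM^*P)^*$. Let $M_P$ be the greatest common divisor of $M$ and $P$. Then $GM^*P=M_PM_P^*\,p$, where $p$ is nonconstant and has all its roots in $\operatorname{Re}t<0$. So $P_r=M_PM_P^*(p+\varepsilon rp^*)$. We have $|p^*|<|p|$ in $\operatorname{Re}t>0$, with equality on the axis. Hence $P_r$ has the same roots as $P$ in $\operatorname{Re}t>0$. For $r<1$ it also has no imaginary roots and no drop in degree.

On the imaginary axis,

$$\operatorname{Im}(B_r\overline{Z_r})=(1-r^2)|GM^*|^2\operatorname{Im}(B\bar Z).$$

As $r$ varies in $[0,1)$, each boundary value of the lift of $B_r/Z_r$ therefore stays in the same triangle, edge or vertex. As in Lemma 3.1, these lifts are admissible and lie below $L_T$. As $r\to1$ they converge in $\mathbf H$, and at the points $t>0$ other than the zeros of $f$. The limit is the lift of $g$, which inherits both properties. □

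The lift $\varphi$ of $g$ has its boundary values on edges and vertices. It therefore covers each triangle $\Delta$ a constant number $\mu_\Delta$ of times. Count the preimages in $\mathbf H$ of a conjugate pair of nonreal values of $g$. This gives $\sum\mu_\Delta=\deg g$. Letting the pair tend to infinity shows that the number of poles lifting to a given vertex over $\infty$ is the sum of $\mu_\Delta$ over the triangles at that vertex. Poles are counted with multiplicity.

From now on we label the vertices on the upper unit semicircle by $\zeta\in[0,1]$.

*Lemma 3.9 (Counting Poles):* Let $\Lambda\subset(0,1)$ be an interval such that $\mu_\Delta\le1$ for every triangle with a vertex in $\Lambda$. Suppose that $v<v'$ are real, and that $\varphi(v),\varphi(v')$ lie in distinct open edges $e,e'$ of $L_T$ with ends in $\Lambda$. Then the number of poles of $g$ in $(v,v')$ is the sum of $\mu_\Delta$ over the triangles whose vertex over $\infty$ lies between $e$ and $e'$.

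*Proof:* Consider the chain of triangles of $T$ leading from $e$ to $e'$. Each has a vertex in $\Lambda$. The set $\varphi(\mathbf H)$ is connected, contains $0$, and meets both end triangles. It therefore meets every triangle of the chain, and every edge between consecutive ones. So each of these triangles is covered exactly once. Since $\varphi$ is open, the preimage of the chain is connected, and $\varphi$ is injective on it.

Join $v$ to $v'$ by a crosscut in this preimage. Its image is a crosscut of the region below $L_T$, and has no other preimages. The two sides of the first crosscut thus map into different sides of the second. By admissibility, the unbounded side maps into the side containing $E_1$. Hence the poles in $(v,v')$ are exactly those that lift to vertices between $e$ and $e'$. □

We can now prove the main result.

*Theorem 3.10 (Minimizing the Abscissa, Large Orders):* Let $0<\delta<1$. There are positive constants $n_0,c_0,\eta_0$ such that the following hold for $n\ge n_0$, with $\nu=\lfloor(n-\kappa)/2\rfloor$.

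(a) If $n-\kappa$ is even, then $\alpha_n=\tau_\nu$. This global minimum is attained by a tree controller, which is also a sharp local minimizer.

(b) If $n-\kappa$ is odd and $\tau\notin\{-1,0\}$, then $\alpha_n=\alpha_{n-1}=\tau_\nu$.

(c) If $n-\kappa$ is even, there are at least $c_02^nn^{-3/2}$ real sharp local minimizers of order $n$ with objective at least $\alpha_n+\eta_0$.

*Proof:* For (c), attach an arbitrary binary tree with $\nu-|T_0|$ triangles to one fixed edge of $L_{T_0}$. The number of choices is a Catalan number, and is at least $c_02^nn^{-3/2}$. Theorem 3.5 applies to each resulting tree. They all omit one fixed triangle, so their values are bounded away from $\tau=\lim\alpha_n$.

For large $\nu$, optimal trees contain $T_0$, by Lemma 2.3(iii). This gives $\alpha_n\le\tau_\nu$ and the sharpness in (a). It remains to prove $\alpha_n\ge\tau_\nu$. Suppose that this fails for infinitely many $n$ covered by (a) or (b). We pass to subsequences freely, and usually suppress the index $n$.

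*Step 1: Almost every triangle is covered once.* Choose a controller with full degrees and a number $\sigma\neq-1$ with $\alpha(xyz)<\sigma<\tau_\nu$. Apply Lemma 3.1; we may assume that it selects the same coordinate for all $n$. Since $|T|\le\nu+3$, Lemma 3.2 gives

$$\tau_{\nu+3}\le\sigma_T\le\sigma<\tau_\nu .$$

The trees $T$ therefore exhaust $T_\infty$, and the edges of $L_T$ become uniformly short. By Lemma 2.4, the shift $c$ in Lemma 3.2 is $O(n^{-2}\log^2n)$. The Schwarz lemma then gives

$$|K(\Phi(i))|=O(n^{-2}\log^2n). \tag{3.11}$$

Fix $G$ and $\varepsilon$ independent of $n$, and form $g$ as in Lemma 3.8. Let $T(g)\subset T$ be the set of triangles above $E_1$ covered by its lift. Apply Lemma 3.2 to $T(g)$, or to the root alone if $T(g)$ is empty. Since $\sigma<\tau_\nu$, we obtain

$$|T(g)|>\nu. \tag{3.12}$$

Call $\omega>0$ a *cancellation* if $\hat B(i\omega)=\hat Z(i\omega)=0$. Each cancellation lowers the degree bound in Lemma 3.8 by one. That bound is $\nu+O(1)$. By (3.12), there are only $O(1)$ cancellations, and only $O(1)$ triangles of $T$ with $\mu_\Delta\ne1$.

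*Step 2: Almost every frequency is good.* Call $\omega>0$ *good* for $g$ if, at $t=i\omega$, the lift $\varphi$ of $g$ and the map $\Phi$ lie in the same open edge of $L_T$. We claim that on each compact interval of frequencies, the others have measure $o(1)$. We may measure in the variable $u$.

The rational function $F=J\circ\Phi$ has $O(n)$ finite zeros, poles, 1-points and critical points $r$, listed with multiplicity. Discard all $u$ within $n^{-9/8}$ of them. On the rest of the interval, $\sum|u-r|^{-1}$ has integral $O(n\log n)$. The sum is thus at most $n^{9/8}$ outside a further set of measure $o(1)$.

About any remaining $u$, take the disk of radius $n^{-5/4}$. There $F$ omits $0,1,\infty$, and $F''/F'=O(n^{9/8})$. So $F'/F'(u)=1+o(1)$, and $F$ is injective on the disk. It follows that $\Phi$ continues univalently to the disk, and that the image meets only one edge.

By Lemma 2.4, $|\Phi'(u)|$ is bounded below. By Koebe's theorem, the image contains a disk about $\Phi(u)$ of radius at least a constant times $n^{-5/4}$. By (3.3) and (3.11), $|\varphi(u)-\Phi(u)|\le n^{-3/2}$ outside a set of measure $o(1)$. Since $g(u)$ is real, the claim follows.

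*Step 3: A limiting Blaschke product.* Put

$$I_n=\frac{MZ^*}{M^*Z},\qquad\text{so that}\qquad \hat Z=GM^*Z\left(1+\varepsilon\frac{G^*}{G}I_n\right).$$

Each $I_n$ is a real finite Blaschke product in $\operatorname{Re}t>0$. We may assume that $I_n\to I$ locally uniformly. The $k$ roots of $M$ converge to distinct points of this open half-plane, and $I$ vanishes at them. We show that $I$ is again a finite Blaschke product.

Let $g_\pm$ correspond to $G=1$ and $\varepsilon=\pm1$. By Step 1, we may assume that the cancellations of $g_\pm$ converge to a finite set. We may also assume that the vertices of the triangles of $T$ with $\mu_\Delta\ne1$, for either function, converge to a finite set $\Xi\subset[0,1]$.

The coordinate $\operatorname{Re}\zeta$ of $\Phi$ at $t=i\omega$ is monotone in $\omega$. By Helly's theorem we may assume that it converges pointwise to a function $\chi(\omega)$. By Lemma 2.4, $\chi$ is strictly monotone. Call $\omega_0>0$ *ordinary* if it is not a limit of cancellations of $g_\pm$, and the closed interval between $\chi(\omega_0-)$ and $\chi(\omega_0+)$ misses $\Xi$. All but finitely many frequencies are ordinary.

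In a small neighborhood of an ordinary frequency, take two frequencies that are good for both $g_\pm$ and lie over distinct edges. For large $n$, Lemma 3.9 shows that $g_+$ and $g_-$ have equally many poles between them. So $I_n$, which rotates monotonically, passes $-1$ and $1$ equally often. Hence $\operatorname{Im}I_n$ has the same sign at the two frequencies.

After passing to a subsequence, the sign of $\operatorname{Im}I_n(i\omega)$ therefore converges in measure to a step function with finitely many jumps. The argument of $(1+I)/(1-I)$ is $\pi/2$ times the Poisson integral of that step function. This quotient is thus rational, with imaginary boundary values, and $I$ is a finite Blaschke product.

With respect to harmonic measure on the axis, $I_n\to I$ weakly in $L^2$, and all these functions have norm one. So $I_n\to I$ in norm, and hence in measure.

*Step 4: Its degree.* Let $k'=\deg I$. We know that $k'\ge k$. Suppose that $\kappa=3$ and $\tau\notin\{-1,0\}$, so that $k=3$. We show that $k'\ge4$.

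The Blaschke products $\tilde I_n=MB^*/(M^*B)$ vanish at the points corresponding to $\lambda$ and $\bar\lambda$, and

$$\frac{g_+}{g_-}=\frac{1+\tilde I_n}{1-\tilde I_n}\cdot\frac{1-I_n}{1+I_n}.$$

By (3.3) and (3.11), the lifts of $g_+$ and $g_-$ differ by $o(1)$ on compact sets. The left side therefore tends to $1$ in the open quadrant, and so $\tilde I_n\to I$ throughout the half-plane.

Now $B$ vanishes at $s=-1$, so $\tilde I_n$ vanishes at the reflected point $s=1+2\sigma$. Hence $I$ vanishes at $s=1+2\tau$. This point lies in the open half-plane because $\tau>-1$, and differs from $1$ because $\tau\ne0$. It is a fourth zero.

*Step 5: The contradiction.* Take $\varepsilon=I(0)$ and $G=(t+\rho)^l$, where $\rho>0$ and $l\in\{1,2\}$ makes $k'+l$ even. The real Blaschke product $\varepsilon(G^*/G)I$ has even degree $k'+l$, and equals $1$ at $0$ and at $\infty$. It equals $-1$ at exactly $N=(k'+l)/2$ points $i\omega_1,\dots,i\omega_N$ with $\omega_j>0$.

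Any given frequency occurs among the $\omega_j$ for only finitely many $\rho$. We may therefore fix $\rho$ so that each $\omega_j$ is ordinary, is a continuity point of $\chi$, has $\chi(\omega_j)$ irrational, and has $I(i\omega_j)\ne-1$. Form the corresponding $g$.

All vertices are rational, and only finitely many Farey intervals exceed a given length. We can thus choose small intervals $\Lambda_j$ about the points $\chi(\omega_j)$, with closures missing $\Xi$, so that no triangle has vertices in two of them. Choose also small disjoint neighborhoods of the $\omega_j$. We claim that for each $j$ and all large $n$, either $g$ has a cancellation in the $j$th neighborhood, or its lift covers some triangle with a vertex in $\Lambda_j$ at least twice.

Suppose that neither occurs, for infinitely many $n$. Choose $\omega<\omega_j<\omega'$ from small fixed compact intervals on the two sides of $\omega_j$. By Steps 2 and 3, we can take both to be good for $g$ and $g_+$, with $I_n-I\to0$ at both. Near $\chi(\omega_j)$, the lift of $g_+$ covers every triangle of $T$ once, and that of $g$ covers each at most once. By Lemma 3.9, $g$ has no more poles than $g_+$ between $\omega$ and $\omega'$.

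On the other hand, over this interval $I_n/I$ makes an integer number $R$ of turns, up to $o(1)$, counted in the direction of rotation of $I_n$. There $I$ avoids $-1$, whereas $\varepsilon(G^*/G)I$ passes $-1$ once. By monotone rotation, $I_n$ passes $-1$ exactly $R$ times, and $\varepsilon(G^*/G)I_n$ does so $R+1$ times. Since there are no cancellations, these are the numbers of poles of $g_+$ and $g$. This contradiction proves the claim.

Each $j$ now accounts for a separate unit of degree that covers no new triangle. The two central triangles are also covered. Therefore

$$|T(g)|\le\frac{d+k+l}{2}-N-2=\frac{n-2-(k'-k)}{2}.$$

If $\kappa=2$, or if $\kappa=3$ and $n$ is odd, then $k'\ge k$ gives $|T(g)|\le\nu$. In the remaining case of (b), Step 4 gives $k'\ge k+1$, and again $|T(g)|\le\nu$. This contradicts (3.12). □

Each of the equalities $\tau=0$ and $\tau=-1$ holds for at most one $\delta$. In both cases $\beta_1=0$, and $m_2,m_3$ move in opposite directions as $\beta_2$ varies. By (2.1), however,

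$$w_2(0)=w_3(0)=\frac12-\frac\theta\pi,\qquad w_{2,3}(-1)=\frac12-\frac{\theta}{2\pi}\pm\frac{\arg(\lambda+3)}{\pi},$$

and all of these decrease strictly with $\theta$.

## IV. Concluding Remarks

For a fixed real $\delta\in(0,1)$ and a sufficiently large order, outside the exceptional cases, minimizing the abscissa reduces to choosing a finite binary tree. At orders of the improving parity, a positive proportion of the trees give sharp local minimizers that are a fixed distance from optimal. A local certificate of the kind obtained in [5] therefore cannot identify the best controller at those orders.

Three questions remain. The bound $n_0$ comes from compactness and is not explicit, so at small orders we prove only the two-sided estimate of Theorem 3.4. The large even orders are not determined exactly when $\tau\in\{-1,0\}$. Finally, although Theorem 3.5 permits complex perturbations of the controller, the global results use real coefficients, and we have not treated complex $\delta$.
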